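# A sharp threshold for feature screening with responses and predictors missing not at random on a singly connected graph

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies model-free feature screening when the response and the predictors may all be missing not at random. Given the full record, the variables are observed independently, each with probability at least $D$. Each probability is an unknown Lipschitz function of boundedly many other variables, at most $s$ of which are incomplete. The law of the data is unrestricted, and it is identified for every $D>0$. When the graph of these dependencies is singly connected, we show that the exact threshold for ultrahigh dimensional screening is $D=(s-1)/(s+1)$. At or above it, a two-step procedure estimates all marginal distance correlations consistently whenever $\log p=o(n)$, at a polynomial rate strictly above it. Below it, if $p$ grows faster than every power of $n$, no procedure retaining at most $n$ predictors has the sure screening property, even for signals of constant size. When $p$ exceeds a fixed power of $n$ and $\log p=o(n)$, we also find the exact limit of the minimax risk for the distribution function of the response. It is half the largest fixed point of the Ising recursion on a tree. For arbitrary graphs, the threshold lies between $(s-1)/(s+1)$ and $(s-1)/s$.

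*Key words and phrases:* Distance correlation, Ising model, Minimax risk, Missing not at random, Sure screening property, Ultrahigh dimensional data.

## 1. Introduction

Marginal screening reduces a very large number $p$ of predictors to a manageable list by ranking them one at a time. It was introduced for linear models by Fan and Lv (2008). Model-free versions use distance correlation (Li, Zhong and Zhu, 2012; Zhong et al., 2016) or the mean-variance index (Cui, Li and Zhong, 2015). With complete data, signals of constant size are found once the sample size $n$ is large compared with $\log p$.

Screening with responses missing at random was studied by Lai et al. (2017) and Wang and Li (2018). Zambom and Matthews (2021) treated predictors missing at random. Xia and Tang (2023) proposed a two-step method that first looks for the few covariates driving nonresponse and then adjusts for them nonparametrically. They left open the extension to responses and covariates missing not at random.

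That extension meets a new obstacle. The covariates found in the first step may themselves be incomplete. Adjusting for them requires the causes of their missingness, which may be incomplete in turn. The resulting model is identified if the indicators are conditionally independent and no variable affects its own indicator (Mohan, Pearl and Tian, 2013). Nabi, Bhattacharya and Shpitser (2020) characterized identification in more general graphs, and Malinsky, Shpitser and Tchetgen Tchetgen (2022) and Guo and Nabi (2026) developed estimators. This theory concerns a fixed number of variables. As $p$ grows, the records on which an exact inverse probability weight can be evaluated may become exponentially rare. High dimensional results are available for particular laws of the data, such as Ising laws with independent erasures (Goel, Kane and Klivans, 2019) and Gaussian laws with a contaminated mechanism (Verchand et al., 2026). To our knowledge, no exact threshold or limiting risk has been published for the model considered here.

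This paper gives exact answers when the dependencies form a singly connected graph. Suppose that each variable is observed with probability at least $D$, and that this probability is a Lipschitz function of boundedly many other variables, at most $s$ of them incomplete. First, sure screening is possible in ultrahigh dimension if $D\ge(s-1)/(s+1)$, with the graph and the propensities unknown. Second, it is impossible for every smaller $D$. Third, the minimax risk for the distribution function of the response has an explicit limit. Fourth, with infinitely many variables, the largest ambiguity in that function is given, graph by graph, by an Ising recursion. The Ising recursion arises from the missingness alone, since the law of the data is arbitrary.

Several tools are borrowed. The tree recursion and its fixed points are classical (Georgii, 1988; Lyons, 1989). Approximate signed inversion of erasures appears in population recovery (Moitra and Saks, 2013), and our Taylor truncation is in the spirit of Barvinok (2016). The first step is a minimum distance estimator in the manner of Yatracos (1985). The lower bounds use parity secret sharing, alternating amplification as in Valiant (1984), and the second moment method (Ingster and Suslina, 2003). The new ingredients are a system of signed weights and a least favorable law that obey the same recursion.

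Section 2 describes the procedure, and Section 3 states the results. Section 4 works out an example, and Section 5 concludes. All proofs are in the Appendix.

## 2. Feature screening approach

### 2.1. Distance correlation with missing responses and predictors

Let $X=(X_0,X_1,\dots,X_p)\in[0,1]^{p+1}$, where $X_0=Y$ is the response. Let $F_j$ be the distribution function of $X_j$, and write $F=F_0$. The active set $\mathcal M$ consists of those $k\ge1$ for which the conditional law of $Y$ given the predictors depends on $X_k$. We use the utility of Zhong et al. (2016) and Xia and Tang (2023),
$$
\omega_k=\frac{\operatorname{dcov}^2\{F_k(X_k),F(Y)\}}{\operatorname{dcov}\{F_k(X_k),F_k(X_k)\}\operatorname{dcov}\{F(Y),F(Y)\}}. \tag{2.1}
$$

Let $\delta_j=1$ if $X_j$ is observed, and put $\delta_U=\prod_{j\in U}\delta_j$. The data are $n\ge4$ independent copies of $(\delta_j,\delta_jX_j)_{0\le j\le p}$. A known set $\mathcal C$ of variables, possibly empty, is complete by design. The propensity $\pi_j=\Pr(\delta_j=1\mid X)$ depends only on $X_{S_j}$, where
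$$
j\notin S_j,\qquad |S_j|\le q,\qquad |S_j\setminus\mathcal C|\le s. \tag{2.2}
$$
For $j\in\mathcal C$, we set $S_j=\emptyset$ and $\pi_j=1$. Because $X_{S_j}$ may be missing, the mechanism is in general not missing at random.

Draw an arrow $j\to k$ whenever $k\in S_j\setminus\mathcal C$, so that arrows point from a variable to the incomplete causes of its missingness. The graph is *singly connected* if there is at most one directed path, without repeated vertices, from any vertex to any other. This allows cycles, and it allows one variable to drive many indicators. Every graph with $s=1$ is singly connected.

### 2.2. The first step: estimating the mechanism

Split the sample into two halves, with empirical measures $\mathbb P_1$ and $\mathbb P_2$. Put
$$
\rho_n=\log(np)/n,\qquad h=1/\lceil\rho_n^{-1/(2q+2)}\rceil,
$$
and divide each coordinate into intervals of length $h$.

A candidate for $j\notin\mathcal C$ is a set $S$ satisfying (2.2), together with a function $f:[0,1]^S\to[D,1]$ that is constant on grid cells. Its score is
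$$
\hat\Lambda_j(S,f)=\max_{S'}\sum_B\Big|\mathbb P_1\big[\delta_{S\cup S'}\{\delta_j-f(X_S)\}I(X_{S\cup S'}\in B)\big]\Big|.
$$
Here $S'$ ranges over the sets satisfying (2.2), and $B$ ranges over the cells of $[0,1]^{S\cup S'}$. Choose candidates $(\hat S_j,\hat\pi_j)$ that minimize $\max_j\hat\Lambda_j$ subject to the estimated graph being singly connected. For $j\in\mathcal C$, set $(\hat S_j,\hat\pi_j)=(\emptyset,1)$.

### 2.3. The second step: local signed weights

Put
$$
a=\frac{2}{1+D},\qquad \theta=\frac{1-D}{1+D},
$$
so that $|1-au|\le\theta$ for $u\in[D,1]$. To see the idea, suppose that $S_0=\{1\}$. The observable weight $W=a\delta_0+a\delta_0\delta_1(1/\pi_0-a)$ satisfies
$$
E(W\mid X)=1-(1-a\pi_0)(1-a\pi_1).
$$
This is within $\theta^2$ of one, whatever drives the missingness of $X_1$.

In general, an *expansion* for a vertex set $A$ is a finite list of triples $(b_\nu,I_\nu,J_\nu)$. Here $b_\nu$ is real, the sets $I_\nu$ and $J_\nu$ are disjoint, and $I_\nu\cup J_\nu$ contains $A$ and the head of every arrow leaving a vertex of $I_\nu$. Its polynomial is
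$$
w(u)=\sum_\nu b_\nu\prod_{j\in J_\nu}u_j .
$$
Its *size* is $\max_\nu|I_\nu\cup J_\nu|$, and its *norm* is $\sum_\nu|b_\nu|$. Its *error* is the supremum of $|w(u)-1|$ over all $u$ with coordinates in $[D,1]$.

For each $k$, take the expansion for $\{0,k\}$ in the estimated graph that Lemma 1 constructs with error at most $\varepsilon$. Define
$$
W_k=\sum_\nu b_\nu\,\delta_{I_\nu\cup J_\nu}\prod_{j\in I_\nu}\hat\pi_j(X_{\hat S_j})^{-1}. \tag{2.3}
$$
This weight is observable, and it vanishes unless $X_k$ and $Y$ are both observed.

Let $\tilde H_k(B)=\mathbb P_2[W_kI\{(X_k,Y)\in B\}]$. Write $\|H\|$ for the supremum of $|H(B)|$ over rectangles $B$. Choose a probability law $\hat H_k$ that minimizes $\|\hat H_k-\tilde H_k\|$ to within $1/n$. Let $\hat\omega_k$ be (2.1) evaluated under $\hat H_k$, with $0/0=0$. For a cutoff $\tau$, the selected set is
$$
\widehat{\mathcal M}=\{k:\hat\omega_k\ge\tau\}.
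$$

## 3. Theoretical properties

Fix integers $1\le s\le q$ and constants $0<D<1$, $L\ge1$ and $0<\kappa\le2/45$. We use the following conditions.

**(C1)** Given $X$, the indicators are independent, and their propensities satisfy (2.2).

**(C2)** Each $\pi_j$ takes values in $[D,1]$ and is $L$-Lipschitz in the maximum norm.

**(C3)** The graph is singly connected.

**(C4)** $\operatorname{dcov}^2\{F_j(X_j),F_j(X_j)\}\ge\kappa$ for every $j$.

Conditions (C1) and (C2) identify the law of $X$ for every finite $p$. Indeed, $\pi_j$ is the conditional probability of observing $X_j$ when all other variables are observed, and reweighting the complete records by $1/\prod_j\pi_j$ recovers the law. Condition (C3) places no restriction on the sharing of variables in $\mathcal C$. Condition (C4) holds for every continuous variable, for which the left side equals $2/45$. No marginal signal condition is imposed on the indicators.

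**Theorem 1.** *Suppose that (C1)–(C4) hold and $\rho_n\le1$.*

*(i) If $D>(s-1)/(s+1)$, there are positive constants $\gamma=\gamma(s,q,D)$ and $C=C(s,q,D,L,\kappa)$ such that the procedure with $\varepsilon=\min(\rho_n^\gamma,1/2)$ satisfies*
$$
\Pr\Big(\max_{1\le k\le p}|\hat\omega_k-\omega_k|>C\rho_n^\gamma\Big)\le\frac2{np}.
$$
*Hence, for $\tau=2C\rho_n^\gamma$, with probability at least $1-2/(np)$,*
$$
\{k:\omega_k\ge3C\rho_n^\gamma\}\subseteq\widehat{\mathcal M}\subseteq\{k:\omega_k\ge C\rho_n^\gamma\}.
$$

*(ii) If $D=(s-1)/(s+1)$, $\log p=o(n)$, and $\varepsilon\to0$ slowly enough, then $\max_k|\hat\omega_k-\omega_k|\to0$ in probability, uniformly over the model.*

*(iii) If $D>(s-1)/s$, part (i) holds without (C3), provided that the graph constraint is dropped from the first step.*

Thus, above the threshold, $\log p$ may grow like $n^\xi$ for any $\xi<1$, and the active signals may decay at a small polynomial rate.

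The next theorem shows that the threshold is sharp. It has a stronger form when
$$
s\{2D/(1+D)\}^s<1. \tag{3.1}
$$
For $s=2$ and $s=3$, inequality (3.1) holds for every $D$ below the threshold.

**Theorem 2.** *Let $D<(s-1)/(s+1)$ and $\mathcal C=\emptyset$. There are positive constants $\omega_*$, $K$ and $C$, depending only on $(s,D)$, with the following property. For all large $n$ and all $p\ge n^K$, there is a family $\mathcal P^*$ of laws satisfying (C1)–(C4), under each of which*

- *$Y$ is always observed, and $|\mathcal M|\le K\log n$;*
- *$\omega_k\ge\omega_*$ for every $k\in\mathcal M$;*
- *the inactive predictors are jointly independent of $Y$.*

*Every procedure that selects at most $d$ predictors satisfies*
$$
\inf_{\mathcal P^*}\Pr(\mathcal M\subseteq\widehat{\mathcal M})\le n^Kd/p+Cn^{-1/2}.
$$
*Under (3.1), both occurrences of $n^K$ can be replaced by $(\log n)^K$, and all laws in $\mathcal P^*$ can be given the same known propensities.*

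With complete data and $\log p=o(n)$, distance correlation screening recovers $\mathcal M$ exactly on this family. With the incomplete data, the worst-case success probability tends to zero whenever $d\le n$ and $\log p/\log n\to\infty$.

The loss of information can be measured exactly. Define
$$
\psi(r)=\theta\,\frac{(1+r)^s-(1-r)^s}{(1+r)^s+(1-r)^s}=\theta\tanh(s\operatorname{artanh}r),
$$
and let $r_*$ be its largest fixed point in $[0,1]$. The function $\psi$ is increasing, has $\psi'(0)=s\theta$, and is strictly concave for $s\ge2$. Hence $r_*>0$ exactly when $s\theta>1$, that is, when $D<(s-1)/(s+1)$. The iterates of $\psi$ converge to $r_*$ from every positive starting point.

**Theorem 3.** *Let $\mathcal C=\emptyset$, and let $\mathcal P$ contain all laws satisfying (C1)–(C3). There is $K=K(s,D)$ such that, if $p\ge n^K$ and $\log p=o(n)$, then*
$$
\lim_{n\to\infty}\ \inf_{\hat F}\ \sup_{\mathcal P}\ E\sup_y|\hat F(y)-F(y)|=\frac{r_*}{2}.
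$$
*Under (3.1), the condition $p\ge n^K$ can be relaxed to $p\ge(\log n)^K$, and the limit is unchanged if the estimator is given the graph and the propensities.*

The last result treats each graph separately and allows a different lower bound for each propensity.

**Theorem 4.** *Consider countably many variables satisfying (C1) for a fixed singly connected graph, with $\pi_j\in[D_j,1]$ and $D_j>0$. Put $\theta_j=(1-D_j)/(1+D_j)$. On the tree of directed paths from the response, let $(r_v)$ be the largest nonnegative solution of*
$$
r_v=\theta_v\tanh\Big(\sum_{c\text{ a child of }v}\operatorname{artanh}r_c\Big). \tag{3.2}
$$
*Among pairs of laws with the same observed-data distribution, the maximum of $\sup_y|F(y)-F'(y)|$ equals $r_0$.*

If all $D_j$ equal $D$, then $r_0/\theta$ is the root magnetization of the Ising model on this tree, with plus boundary condition and coupling $\operatorname{artanh}\theta$. Lyons (1989) proved that, on an infinite tree with branching number $\mathrm{br}$, this magnetization is zero if $\theta\cdot\mathrm{br}<1$ and positive if $\theta\cdot\mathrm{br}>1$. The same criterion therefore governs the identification of $F$.

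## 4. An example

Suppose that each indicator has at most two incomplete causes. The threshold is $D=1/3$. Solving $r=2\theta r/(1+r^2)$ shows that the limit in Theorem 3 is
$$
\frac12\sqrt{\frac{(1-3D)_+}{1+D}} .
$$

For comparison, suppose that nothing is assumed about the mechanism except $\pi_0\ge D$. The limiting minimax risk is then $\theta/2$. The weight $a\delta_0$ attains it. For the lower bound, take $Y=\pm\sigma$, where the sign $\sigma$ has mean $\theta$ and $\pi_0=(1-\theta)/(1+\theta\sigma)$.

| $D$ | $1/3$ | $0.30$ | $0.25$ | $0.20$ |
|---|---|---|---|---|
| Identified model with $s=2$ | $0$ | $0.139$ | $0.224$ | $0.289$ |
| Unrestricted mechanism | $0.250$ | $0.269$ | $0.300$ | $0.333$ |

At $D=0.2$, the identifying assumptions remove less than one seventh of the worst-case error, even when the propensities are known.

## 5. Conclusions

On singly connected graphs, the two-step strategy of finding the causes of missingness and adjusting for them extends to incomplete causes exactly when $D\ge(s-1)/(s+1)$. Below that value, the model remains identified, but no method is uniformly successful in ultrahigh dimension.

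Three questions remain open. For arbitrary graphs, Theorems 1(iii) and 2 only place the threshold in $[(s-1)/(s+1),(s-1)/s]$. The exponent $\gamma$ has not been optimized. Finally, the constrained search in the first step is combinatorial, and we do not claim an efficient algorithm for it.

## Appendix: Technical details

Constants denoted by $C$ may change from line to line. They never depend on $n$, $p$, the graph or the law of $X$.

### A.1. Construction of the weights

**Lemma 1.** *Consider a finite graph with out-degrees at most $s$.*

*(a) Suppose that it is singly connected and $|A|=1$. Put $r^{(0)}=\theta$ and $r^{(t+1)}=\psi(r^{(t)})$. For every $t$, there is an expansion with error at most $r^{(t)}$, whose size and norm are bounded in terms of $(s,t)$.*

*(b) Suppose that it is singly connected and $s\theta<1$, or that it is arbitrary and $s(1-D)<1$. For $|A|\le2$ and $0<\varepsilon\le1/2$, there is an expansion with error at most $\varepsilon$, size at most $C\log(1/\varepsilon)$ and norm at most $\varepsilon^{-C}$, where $C=C(s,D)$.*

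*(c) Suppose that it is singly connected and $s\theta=1$. For $|A|\le2$ and $\varepsilon>0$, there is an expansion with error at most $\varepsilon$, whose size and norm are bounded in terms of $(s,\varepsilon)$.*

*Proof. Step 1: part (a).* Let $A=\{o\}$. The unique paths from $o$ arrange the reachable vertices in a tree. Every arrow $v\to c$ leads to an ancestor or a child of $v$. Indeed, if $c$ is not on the path to $v$, appending it gives the path to $c$.

Say that a triple $(b,I,J)$ is *at $v$* if $I\cup J$ is a subtree with top vertex $v$ that contains all children of the vertices in $I$. A list of triples at $o$ is then an expansion for $\{o\}$.

Given lists at the children of $v$, with polynomials $w_c$, and a constant $\zeta\ge1$, define
$$
w_v=au_v+\zeta^{-1}(1-au_v)\prod_cw_c. \tag{A.1}
$$
To read this as a list at $v$, multiply out and take unions of the sets in each product. Put $v$ in $J$ if the factor $u_v$ occurs, and in $I$ otherwise. The subtrees of different children are disjoint, so no variable is repeated. We have
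$$
w_v-1=(1-au_v)\Big(\zeta^{-1}\prod_cw_c-1\Big).
$$

If $w_c$ has error at most $r_c<1$, the product lies between $\prod_c(1-r_c)$ and $\prod_c(1+r_c)$. Let $\zeta$ be the midpoint of this interval, which is at least one. The error of $w_v$ is then at most
$$
\theta\tanh\Big(\sum_c\operatorname{artanh}r_c\Big). \tag{A.2}
$$
Start from $w_v=au_v$ at every vertex, and apply (A.1) $t$ times. One application changes a size bound $m$ to $1+sm$, and a norm bound $N\ge1$ to $2+3N^s$. This proves (a).

*Step 2: one source, singly connected, $s\theta<1$.* Choose $R>1$ and $\eta\in(0,1)$ such that $\beta=Rs\theta(1+\eta)^{s-1}<1$. Since $r^{(t)}\to0$, Step 1 gives lists $w_v^*$ at every vertex with error at most $(1-\beta)\eta/(1+R)$. Their sizes and norms are bounded by constants $m_0,N_0\ge1$.

Working upward from the leaves, define polynomials in $z$ by
$$
f_v(z)=(1-z)w_v^*+z\Big\{au_v+(1-au_v)\prod_cf_c(z)\Big\}.
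$$
Each coefficient is a list at $v$, and
$$
f_v(z)-1=(1-z)(w_v^*-1)+z(1-au_v)\Big\{\prod_cf_c(z)-1\Big\}.
$$
By induction, $f_v(1)=1$. Also by induction, for complex $|z|\le R$ and all $u_j\in[D,1]$,
$$
|f_v(z)-1|\le(1-\beta)\eta+R\theta s\eta(1+\eta)^{s-1}=\eta .
$$
Cauchy's inequality bounds the coefficient of $z^i$ in $f_o$ by $2R^{-i}$. The sum of the coefficients of degrees $0,\dots,m$ is therefore an expansion with error at most $2R^{-m}/(R-1)$.

The coefficient of $z^i$ has size at most $m_0(1+si)$. This follows by induction, because a product term has size at most $1+sm_0+m_0s(i-1)$.

Let $G_v(x)$ be the sum over $i$ of $x^i$ times the norm of the coefficient of $z^i$. Then
$$
G_v(x)\le(1+x)N_0+x\Big\{2+3\prod_cG_c(x)\Big\}.
$$
For $x=N_0/\{N_0+2+3(2N_0)^s\}$, induction gives $G_v(x)\le2N_0$. The truncated sum thus has norm at most $2N_0x^{-m}$. Take $m$ proportional to $\log(1/\varepsilon)$.

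*Step 3: one source, arbitrary graph, $s(1-D)<1$.* Declare each vertex $j$ open independently with probability $1-u_j$. Let $U$ be the set reached from $o$ by paths of open vertices, which is empty if $o$ is closed. Let $\partial U$ consist of $o$ and the out-neighbors of $U$, with $U$ removed. Then
$$
\Pr(|U|<m)=\sum_{U:\,|U|<m}\ \prod_{j\in U}(1-u_j)\prod_{j\in\partial U}u_j,
$$
where the sum is over the possible values of $U$. Multiplying out gives an expansion with $I\subseteq U$ and $J=(U\setminus I)\cup\partial U$.

Explore $U$ one vertex at a time. Within $sm$ examinations, the exploration either ends or finds $m$ open vertices. Hence the sum has at most $2^{sm}$ terms, the size is at most $sm$, and the norm is at most $2^{(s+1)m}$. By Hoeffding's inequality, the error is at most
$$
\Pr\{\mathrm{Bin}(sm,1-D)\ge m\}\le\exp[-2m\{1-s(1-D)\}^2/s].
$$
Again take $m$ proportional to $\log(1/\varepsilon)$.

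*Step 4: two sources.* Let $A=\{o,o'\}$. Take an expansion for $\{o\}$ with error at most $\varepsilon/2$ and norm at most $N_1$, where $N_1\ge1$. Keep each triple $(b,I,J)$ with $o'\in I\cup J$. Multiply every other triple by an expansion for $\{o'\}$, with error at most $\varepsilon/(2N_1)$, in the graph with $I\cup J$ deleted.

Deletion preserves the degree bound and single connectedness, so these expansions exist. The result is an expansion for $A$ with error at most $\varepsilon$. The size bounds add and the norm bounds multiply. Steps 2 and 3 now give (b). Step 1 gives (c), because $r^{(t)}\to0$ when $s\theta=1$. ∎

### A.2. Proof of Theorem 1

**Lemma 2.** *Under (C1)–(C3), if $\rho_n\le1$, then with probability at least $1-1/(np)$,*
$$
\max_j\int|\hat\pi_j-\pi_j|\,dP_X\le C\rho_n^{1/(2q+2)}.
$$
*The same holds without (C3) for the unconstrained first step.*

*Proof.* Let $\Lambda_j$ be the population version of $\hat\Lambda_j$. Fix $j$ and $U=S\cup S'$, and consider
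$$
\sum_B|(\mathbb P_1-P)\{\delta_U\delta_jI(X_U\in B)\}|
$$
and the same sum without $\delta_j$. By Cauchy–Schwarz, each has expectation at most $Ch^{-q}n^{-1/2}$. Changing one record changes each by at most $C/n$. Since $f$ is constant on cells and bounded by one, these sums control $|\hat\Lambda_j-\Lambda_j|$ for all $f$. McDiarmid's inequality and a union bound over $(j,U)$ give, with the stated probability,
$$
\sup_{j,S,f}|\hat\Lambda_j-\Lambda_j|\le t_n:=C\rho_n^{1/(2q+2)}.
$$

As $j\notin U$, Condition (C1) gives
$$
E\{\delta_U(\delta_j-f)\mid X\}=(\pi_j-f)\prod_{k\in U}\pi_k .
$$
Let $f_j^*$ equal $\pi_j$ at the center of each cell of $[0,1]^{S_j}$. Then $|f_j^*-\pi_j|\le Lh$, so $\Lambda_j(S_j,f_j^*)\le Lh$. These candidates are jointly feasible. Therefore $\Lambda_j(\hat S_j,\hat\pi_j)\le Lh+2t_n$ for every $j\notin\mathcal C$.

Taking $S'=S_j$ makes $f_j^*-\hat\pi_j$ constant on each cell, so
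$$
\Lambda_j(\hat S_j,\hat\pi_j)\ge D^{2q}\int|f_j^*-\hat\pi_j|\,dP_X-Lh .
$$
Combining the two bounds proves the lemma. ∎

Condition on the first half of the sample, on the event in Lemma 2. Suppose that the expansions have error at most $\varepsilon$, size at most $m$ and norm at most $N$. Then $|W_k|\le ND^{-m}$, and
$$
E(W_k\mid X)=\sum_\nu b_\nu\prod_{j\in J_\nu}\pi_j\prod_{j\in I_\nu}\frac{\pi_j}{\hat\pi_j}.
$$
This identity does not require the estimated graph to be correct. The last product differs from one by at most $D^{-m}\sum_{j\in I_\nu}|\hat\pi_j-\pi_j|$. Hence
$$
E|E(W_k\mid X)-1|\le\varepsilon+CNmD^{-m}\rho_n^{1/(2q+2)}. \tag{A.3}
$$

Rectangles form a VC class. The VC maximal inequality, McDiarmid's inequality and a union bound give $\max_k\|\tilde H_k-E\tilde H_k\|\le CND^{-m}\rho_n^{1/2}$ with probability at least $1-1/(np)$. Let $H_k$ be the law of $(X_k,Y)$. Since $\|\hat H_k-H_k\|\le2\|\tilde H_k-H_k\|+1/n$,
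$$
\max_k\|\hat H_k-H_k\|\le2\varepsilon+CNmD^{-m}\rho_n^{1/(2q+2)}. \tag{A.4}
$$

It remains to show that $|\hat\omega_k-\omega_k|\le C\|\hat H_k-H_k\|$. For independent copies $(U_i,V_i)$ of $(U,V)=(F_k(X_k),F(Y))$,
$$
\operatorname{dcov}^2(U,V)=E|U_1-U_2||V_1-V_2|+E|U_1-U_2|\,E|V_1-V_2|-2E|U_1-U_2||V_1-V_3|.
$$
Also, $|F_k(x)-F_k(x')|=\Pr(x\wedge x'<X_k\le x\vee x')$, and similarly for $F$. The three terms are thus probabilities of events involving four, six and five independent copies of $(X_k,Y)$. Every section of these events in a single copy is a rectangle.

Changing the law of one copy at a time shows that $\operatorname{dcov}^2$ is $20$-Lipschitz in $\|\cdot\|$. The same applies to the two squared factors in the denominator of (2.1). Condition (C4) and $0\le\hat\omega_k,\omega_k\le1$ give the claim.

Under Lemma 1(b), $NmD^{-m}\le\varepsilon^{-C_1}$ for some $C_1=C_1(s,D)$. Taking $\gamma=1/\{(2q+2)(C_1+1)\}$ in (A.4) proves (i) and (iii). Under Lemma 1(c), $N$ and $m$ are bounded for each fixed $\varepsilon$, which proves (ii). ∎

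### A.3. The least favorable laws

We write binary variables as signs, and code $-1,1$ as $0,1$ in the data. Every $[D,1]$-valued function of binary variables has a $1$-Lipschitz extension with the same range. Thus (C2) holds throughout.

A *block* consists of binary variables with their indicators, an additional root indicator $\delta$, and a latent sign $T$. The variable belonging to $\delta$ is assigned later. We require the following.

- The graph is a tree directed away from the root.
- Given $T$ and the variables, the indicators are independent, and each propensity depends only on the children of its vertex.
- $T$ and the variables have full joint support.
- $E(T\mid\delta=1)=0$.

Let $O$ be the observed data below the root, and put
$$
r=ET,\qquad g=\Pr(\delta=1),\qquad \Delta=E\big\{|E(T\mid O,\delta=1)|\ \big|\ \delta=1\big\}.
$$
Then $\Pr(\delta=1\mid T=t)=g/(1+rt)$. The *leakage* $\Delta$ is the total variation distance between the laws of $O$ given $(\delta,T)=(1,1)$ and given $(\delta,T)=(1,-1)$. We seek blocks with large $r$ and small $\Delta$.

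**The initial block.** Let $0<\alpha\le\alpha_0=(1-D)/4$. Take independent signs $\xi$ and $T'$ with mean $\alpha$. The only variable is $\xi$, and it is always observed. Set $T=\xi T'$, and give the root the propensity
$$
\pi(\xi)=\frac{1+D}{2(1+\alpha\xi)}\in[D,1-\alpha_0].
$$
Given $\delta=1$, the sign $\xi$ is fair and independent of $T'$. This defines a block with $r=\alpha^2$. Its leakage is zero if $\xi$ is erased from $O$.

**Joining blocks.** Take $m\le s$ blocks with parameters $(r_c,g_c,\Delta_c)$, where $r_c\ge0$. Generate their signs $T_c$, and a further sign $T'$, in one of two ways.

- *Amplification.* Let $\Pr(T'=t)\propto\prod_c(1+r_ct)$, and set every $T_c=T'$.
- *Masking.* Let $m=2$, draw $T_1$ and $T_2$ independently from their own laws, and set $T'=T_1T_2$.

Given the signs, draw the blocks independently from their conditional laws. Independently, draw a sign $\sigma$ with mean $\theta$. Give the $m$ old roots values that are uniform subject to having product $\sigma$. Add a new root with propensity
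$$
\frac{1-\theta}{1+\theta\sigma}\in\{D,1\},
$$
and set $T=\sigma T'$.

**Lemma 3.** *Both operations produce a block with $g=1-\theta$. Amplification gives*
$$
r=\theta\tanh\Big(\sum_c\operatorname{artanh}r_c\Big),\qquad \Delta\le\Big(\prod_cg_c\Big)\sum_c\Delta_c .
$$
*Masking gives $r=\theta r_1r_2$ and $\Delta\le\Delta_1\Delta_2$. The leakage bounds remain valid if specified coordinates are erased from the data of the old blocks.*

*Proof.* The first three requirements of a block hold by construction. Since $\Pr(\sigma=t,\delta=1)=(1-\theta)/2$, we have $g=1-\theta$. Given $\delta=1$, the sign $\sigma$ is fair and independent of $T'$ and the old blocks, whose joint law is unchanged. Hence $E(T\mid\delta=1)=0$. The formulas for $r$ follow from $r=\theta ET'$.

Let $\mathcal E$ be the event that all old roots are observed. Any proper subset of their values is independent of $\sigma$, so $E(T\mid O,\delta=1)=0$ outside $\mathcal E$. On $\mathcal E$,
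$$
|E(T\mid O,\delta=1)|=|E(T'\mid O_1,\dots,O_m,\mathcal E)|.
$$

Under amplification,
$$
\Pr(T'=t,\mathcal E)=\frac{\prod_cg_c}{\prod_c(1+r_c)+\prod_c(1-r_c)} ,
$$
which does not depend on $t$. Thus $T'$ is fair given $\mathcal E$, and $\Pr(\mathcal E)\le\prod_cg_c$. The two conditional laws of $(O_1,\dots,O_m)$ are product measures, at total variation distance at most $\sum_c\Delta_c$. This gives the first leakage bound.

Under masking, the two blocks are independent given $\mathcal E$. The conditional mean of $T_1T_2$ therefore factorizes, which gives the second bound. ∎

**Lemma 4.** *Let $s\theta>1$. There is $K_0=K_0(s,D)$ such that the following holds for every $\bar r<r_*$ and all large $n$. There is a block with $r\ge\bar r$, randomly placed among at most $n^{K_0}$ coordinates. The root has a fixed position, and the placement is the same in all records.*

*Give the root a sign $X^*$ whose conditional mean, given everything else, is $\lambda T$. Here $\lambda\in[-1,1]$ is a function of other observed data that are independent of the block. Averaged over the placement, the law of the $n$ observed records is within $Cn^{-1/2}$, in total variation, of the law with $\lambda=0$.*

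*Under (3.1), $(\log n)^{K_0}$ coordinates suffice, and the placement is deterministic.*

*Proof.* Relative to $\lambda=0$, the likelihood ratio of one record is
$$
1+\delta\lambda X^*E(T\mid O,\delta=1). \tag{A.5}
$$
The distance for $n$ records is therefore at most $n\Delta$. Below, amplification always uses $s$ copies of one block, so it maps $r$ to $\psi(r)$. Masking uses two copies. Put $r'=r_*/2$.

*The case (3.1).* Start with $\alpha=\alpha_0$. Every amplification after the first multiplies the leakage by at most $s(1-\theta)^s<1$. A bounded number of amplifications thus gives $r\ge r'$ and $\Delta\le1/2$.

Now repeat the following round. Mask once, and then amplify a fixed number of times, enough to bring $\theta r'^2$ back above $r'$. Each round preserves $r\ge r'$, replaces $\Delta$ by at most $\Delta^2$, and multiplies the number of variables by at most a constant. After $\lceil\log_2\log_2n^2\rceil$ rounds, $\Delta\le n^{-2}$.

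A bounded number of further amplifications, depending on $\bar r$, gives $r\ge\bar r$ without increasing $\Delta$. For large $n$, the block has at most $(\log n)^{K_0}$ coordinates.

*The general case.* Start with $\alpha=\alpha_0n^{-1/2}$. For $r\le r'$, concavity gives $\psi(r)/r\ge\psi(r')/r'>1$. Hence $O(\log n)$ amplifications reach $r'$, and a bounded number more reach $\bar r$. For large $n$, the block has $N\le n^{K_1}$ variables, where $K_1=K_1(s,D)$. If all the variables $\xi$ of the initial blocks are erased, its leakage is zero by Lemma 3.

Give each $\xi$ its own pool of $M=nN^2$ always observed coordinates. Place $\xi$ at a uniformly random position in the pool, and fill the other positions with independent fair signs.

Condition on the signs $T$ of the initial blocks, all indicators, and all variables outside the pools. The variables $\xi$ are then independent across records and initial blocks, with probabilities proportional to
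$$
(1+\alpha x)(1+\alpha Tx)\,\pi(x)^\delta\{1-\pi(x)\}^{1-\delta},\qquad x=\pm1.
$$
Here $T$ and $\delta$ belong to the initial block in question. Since $1-\pi\ge\alpha_0$, the conditional mean $\mu_i$ in record $i$ satisfies $|\mu_i|\le C\alpha$.

Relative to fair signs, the likelihood ratio of one pool is $M^{-1}\sum_{l=1}^M\prod_{i=1}^n(1+\mu_ix_{il})$. Its variance is
$$
M^{-1}\Big\{\prod_i(1+\mu_i^2)-1\Big\}\le C/M .
$$
Replacing all pools by independent fair signs therefore changes the law by at most $CN/\sqrt M=Cn^{-1/2}$, for every $\lambda$. After this replacement, (A.5) shows that the law does not depend on $\lambda$. The total number of coordinates is polynomial in $n$. ∎

### A.4. Proof of Theorem 2

Take $\bar r=r_*/2$ and $\ell=\max\{2,\lceil2\log n/\log(1/D)\rceil\}$. Reserve $\ell$ predictors. Fill the others with as many independent copies of the block in Lemma 4 as possible, say $p'$, with root variables $X_1,\dots,X_{p'}$ and latent signs $T_1,\dots,T_{p'}$. Leftover coordinates are always observed fair signs. For a suitable $K$, we have $p'\ge p/n^K$, or $p'\ge p/(\log n)^K$ under (3.1).

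Let $Y$ be an always observed fair sign, independent of the blocks. The reserved predictors are
$$
Z_l=(2A_l+U_l+3)/6\in\{0,1/3,2/3,1\},\qquad l=1,\dots,\ell,
$$
each observed with constant probability $D$. Given $Y$, the signs $A_l$ are independent with mean $Y/2$.

For $1\le k\le p'$, define $P_k$ as follows. The signs $U_l$ are uniform subject to $\prod_lU_l=T_k$. The root $X_k$ has conditional mean $YT_k/2$, and the other roots are independent fair signs. Let $\mathcal P^*$ consist of these laws, over all $k$ and all placements.

Conditions (C1)–(C3) hold by construction. The quantity in (C4) equals $13/256$ for $Z_l$. For a sign that equals one with probability $u$, it is $4u^4(1-u)^2$. All signs in the data are fair except the $\xi$'s, and $E(\xi\mid T)\in[0,2\alpha]$. Hence $u\in[1/2,3/4]$, the quantity is at least $1/16$, and (C4) holds.

The predictors have full support on a product of finite sets, and
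$$
P_k(Y=y\mid X_1,\dots,X_p)\propto\Big(1+\tfrac12yX_k\prod_lU_l\Big)\prod_l\big(1+\tfrac12yA_l\big).
$$
Thus the active predictors are exactly $X_k,Z_1,\dots,Z_\ell$. The other predictors are jointly independent of $Y$.

For two binary variables, (2.1) is the squared Pearson correlation, so $\omega_k=r^2/4\ge r_*^2/16$. Each pair $(Z_l,Y)$ is dependent and has a fixed law, so its utility is a positive absolute constant. This gives $\omega_*$.

Let $P_0$ be the law under which all $U_l$ and all roots are independent fair signs. Write $\bar P_k$ for the law of the observed sample, averaged over placements.

Any proper subset of the $U_l$ consists of independent fair signs, independent of everything else. Making all of them independent therefore changes $\bar P_k$ by at most $nD^\ell\le1/n$. Lemma 4 with $\lambda=Y/2$ then shows that $\bar P_k$ is within $Cn^{-1/2}$ of $\bar P_0$.

Since $\sum_{k=1}^{p'}\bar P_0(k\in\widehat{\mathcal M})\le d$, some $k$ satisfies
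$$
\bar P_k(k\in\widehat{\mathcal M})\le d/p'+Cn^{-1/2}.
$$
The same bound holds for at least one placement. Under (3.1), there is only one placement, so the propensities are common to all $P_k$. ∎

### A.5. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Fix $t$. Form the weight $W$ in (2.3) from the expansion of Lemma 1(a) for $A=\{0\}$ in the estimated graph. Set
$$
\hat F(y)=\tfrac12+\mathbb P_2\big[W\{I(Y\le y)-\tfrac12\}\big].
$$
The weight is bounded by a constant depending on $(s,t,D)$. Lemma 2, inequality (A.3) and the VC maximal inequality bound the risk by $r^{(t)}/2+o(1)$, uniformly over $\mathcal P$. Letting $t\to\infty$ gives the upper bound.

For the lower bound, we may assume that $r_*>0$. Fix $\bar r<r_*$, and make the response the root of the block in Lemma 4. Let all remaining coordinates be always observed fair signs.

Compare $Y=T$ with $Y=-T$, that is, $\lambda=1$ with $\lambda=-1$. The averaged laws of the samples are within $Cn^{-1/2}$ of each other. The values of $F(0)$ are $(1-r)/2$ and $(1+r)/2$, whatever the placement. By the two-point inequality, every estimator has maximum risk at least
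$$
\tfrac12\bar r\,(1-Cn^{-1/2}).
$$
Let $n\to\infty$ and then $\bar r\uparrow r_*$. Under (3.1), the two laws share one graph and one set of propensities, and they need only $(\log n)^K$ coordinates. ∎

*Proof of Theorem 4.* Iterate (3.2) from $r_v^{(0)}=\theta_v$. The iterates decrease to the largest solution $(r_v)$. Step 1 of Lemma 1, with $a_v=2/(1+D_v)$, gives a finite expansion for $\{0\}$. By (A.2), its error is at most $r_0^{(t)}$ when each $u_j\in[D_j,1]$.

Form $W$ with the true propensities. On the event $\delta_{S_j}=1$, the value of $\pi_j$ is determined almost surely by the observed-data distribution. Two laws with the same observed-data distribution therefore give the same value to
$$
\tfrac12+E[W\{I(Y\le y)-\tfrac12\}].
$$
This value is within $r_0^{(t)}/2$ of both $F(y)$ and $F'(y)$. Letting $t\to\infty$ gives $|F(y)-F'(y)|\le r_0$.

Conversely, construct a law downward from a sign $T_0$ with mean $r_0$. At a vertex $v$ with children, take independent signs $\sigma_v$ and $T_v'$ with means $\theta_v$ and $\tanh(\sum_c\operatorname{artanh}r_c)$, and condition on $\sigma_vT_v'=T_v$. Set $T_c=T_v'$ for every child. Give the children uniform values with product $\sigma_v$, and put $\pi_v=(1-\theta_v)/(1+\theta_v\sigma_v)$. Childless vertices are always observed. Variables outside the tree are constant and always observed.

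By (3.2), when $T_v$ is given mean $r_v$, the subtree at $v$ is the amplification of the subtrees at its children, with $\theta_v$ in place of $\theta$. In particular, $T_v$ is then fair given $\delta_v=1$. This also holds at childless vertices, where $r_v=0$.

Erase all data at depths greater than $m$. The subtrees at depth $m$, and the childless vertices, have no data below their roots and so have zero leakage. The proof of Lemma 3 then shows that the whole tree has zero leakage. Since $m$ is arbitrary, given $\delta_0=1$ the sign $T_0$ is fair and independent of all other observed data.

Hence $Y=T_0$ and $Y=-T_0$ yield the same observed-data distribution, and their distribution functions differ by $r_0$. ∎
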